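# A Short Proof of Suzuki's Upper Bounds for Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the upper bounds used to prune parent sets in the search for a Bayesian network of maximum posterior probability. Suzuki gave two such bounds and showed that they improve on an earlier one. We prove his whole chain of inequalities, under the same hypotheses, in a single argument. The score and the bounds are written as products with one fraction per example, and the fractions are compared directly. The argument needs no auxiliary inequality for the Gamma function and no induction. It also shows exactly when the tightest bound is attained.

## 1 Introduction

In this paper, we consider how large the score of a variable $X$ can become when more variables are added to its parent set $\Pi$. The question arises in Bayesian network structure learning (BNSL), where there are exponentially many candidate parent sets. A bound valid for all supersets of $\Pi$ may allow a branch and bound (B&B) search to skip all of them.

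Campos and Ji in 2011 [1] gave such a bound for the BDeu prior, and Suzuki in 2015 [8] gave a bound $Q^n_*$ of the same type for a wider class of priors. Suzuki [9, 10] then introduced two further bounds and showed, for strongly regular priors such as Jeffreys' prior, that

$$\sup_{\Pi'\supseteq\Pi}Q^n(X|\Pi')\le Q^n_{***}(X|\Pi)\le Q^n_{**}(X|\Pi)\le Q^n_{*}(X|\Pi). \tag{1}$$

This chain comprises Theorems 1–4 of [9].

Later, Suzuki and Kawahara in 2017 [11] studied pruning for quotient scores, and Correia, Cussens, and Campos in 2020 [3] tightened the bounds for BDeu. For binary $X$, the quantity $Q^n_{***}$ reappears in the "perfect split" heuristic for decision trees of Sullivan, Tiwari, and Thrun in 2024 [7].

The usual approach groups the examples by state and compares products of Gamma functions of the group sizes. Since $\Pi$ and $\Pi'$ group the examples differently, one needs inequalities for splitting and merging groups. We avoid these by indexing every product by the examples, which are the same for all parent sets.

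Writing the score as a product over examples is classical. It underlies the Krichevsky–Trofimov estimator [6] and Dawid's prequential approach [4], and it is used in BNSL, for example by Huang and Suzuki [5]. Keeping only the factors from first occurrences is the idea behind the bounds of [1, 8]. Our contributions are:

1. Expanding the bounds over the same examples as the score, which reduces all of (1) to one line of inequalities between fractions.
2. Reading off from that line the data for which $Q^n_{***}$ is attained.

Section 2 fixes the notation. Section 3 contains the proof and the case of equality. Section 4 gives an example and a comparison with earlier arguments, and Section 5 concludes.

## 2 Preliminaries

This section defines the quantities in (1).

### 2.1 Local Scores

We are given $n$ complete examples of finitely many variables, each with finitely many values. Fix a variable $X$ and a set $\Pi$ of other variables. We write $x$ for a value of $X$ and $y$ for a joint state of $\Pi$; the empty set has one state.

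Let $c(x,y)$ be the number of examples with $(X,\Pi)=(x,y)$, and let $a(x,y)>0$ be the parameters of the Dirichlet prior. Put

$$c(y):=\sum_x c(x,y),\qquad a(y):=\sum_x a(x,y),\qquad b(y):=\max_x a(x,y).$$

For real $a>0$ and integer $c\ge0$, we abbreviate

$$(a)_c:=\frac{\Gamma(c+a)}{\Gamma(a)}=a(a+1)\cdots(a+c-1),$$

so that $(a)_0=1$. The local score [2, 9] is

$$Q^n(X|\Pi):=\prod_y\frac{\prod_x (a(x,y))_{c(x,y)}}{(a(y))_{c(y)}}. \tag{2}$$

### 2.2 Refinements and Upper Bounds

A parent set $\Pi'\supseteq\Pi$ of $X$ is called a *refinement* of $\Pi$. We denote its states, counts, and parameters by $y'$, $c'$, and $a'$. Following [9], the refinement is *strongly regular* if

$$a'(x,y')=a(x,y)\quad\text{for all $x$, whenever $y'$ restricts to $y$ on $\Pi$.} \tag{3}$$

Summing over $x$ then gives $a'(y')=a(y)$. The parameters may depend arbitrarily on $x$ and $y$.

The three bounds are

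$$Q^n_{*}(X|\Pi):=\prod_{y:\,c(y)>0}\frac{b(y)}{a(y)},\qquad
Q^n_{**}(X|\Pi):=\prod_y\frac{(b(y))_{c(y)}}{(a(y))_{c(y)}},$$

$$Q^n_{***}(X|\Pi):=\prod_{x,y}\frac{(a(x,y))_{c(x,y)}}{(a(y))_{c(x,y)}}.$$

## 3 Proof of the Bounds

In this section, we prove (1) and then determine when its first inequality is tight.

### 3.1 The Chain of Bounds

**Theorem 1** (Suzuki [9]) For every strongly regular refinement $\Pi'$ of $\Pi$,

$$Q^n(X|\Pi')\le Q^n_{***}(X|\Pi)\le Q^n_{**}(X|\Pi)\le Q^n_{*}(X|\Pi).$$

Proof. Let $x_t,y_t,y'_t$ be the values of $X,\Pi,\Pi'$ in the $t$-th example, and put

$$a_t:=a(x_t,y_t),\qquad b_t:=b(y_t),\qquad A_t:=a(y_t),$$

so that $0<a_t\le b_t\le A_t$. Among the examples before the $t$-th, let $m_t$ be the number that agree with it on $\Pi$, and let $k_t$ be the number that agree with it on both $\Pi$ and $X$. Define $m'_t$ and $k'_t$ in the same way for $\Pi'$. Requiring agreement on more variables cannot increase a count, so

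$$k'_t\le m'_t,\qquad k'_t\le k_t\le m_t.$$

As $t$ runs through the examples with $y_t=y$, the count $m_t$ runs through $0,1,\ldots,c(y)-1$. Hence $(u)_{c(y)}=\prod_{t:\,y_t=y}(m_t+u)$ for every $u>0$. Likewise, $k_t$, $m'_t$, and $k'_t$ enumerate the factors of $(u)_{c(x,y)}$, $(u)_{c'(y')}$, and $(u)_{c'(x,y')}$. Using (3) for the score of $\Pi'$, the definitions therefore read

$$Q^n(X|\Pi')=\prod_{t=1}^n\frac{k'_t+a_t}{m'_t+A_t},\quad
Q^n_{***}(X|\Pi)=\prod_{t=1}^n\frac{k_t+a_t}{k_t+A_t},\quad
Q^n_{**}(X|\Pi)=\prod_{t=1}^n\frac{m_t+b_t}{m_t+A_t}.$$

Since $\dfrac{k+a_t}{k+A_t}=1-\dfrac{A_t-a_t}{k+A_t}$ is nondecreasing in $k\ge0$, we have

$$\frac{k'_t+a_t}{m'_t+A_t}\le\frac{k'_t+a_t}{k'_t+A_t}\le\frac{k_t+a_t}{k_t+A_t}\le\frac{m_t+a_t}{m_t+A_t}\le\frac{m_t+b_t}{m_t+A_t}\le1. \tag{4}$$

Taking the product over $t$ gives the first two inequalities. The factors of $Q^n_{**}$ with $m_t=0$, one for each observed $y$, multiply to $Q^n_*$. Its other factors are at most $1$, which gives the third. ∎

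Maximizing over $\Pi'$ yields (1). The last two inequalities need no regularity assumption, since we may always take $\Pi'=\Pi$. Thus all four theorems of [9] follow as stated there.

### 3.2 The Case of Equality

**Theorem 2** Suppose that $X$ has at least two possible values and that $\Pi'$ is a strongly regular refinement of $\Pi$. Then $Q^n(X|\Pi')=Q^n_{***}(X|\Pi)$ if and only if, for all $s<t$,

$$y'_s=y'_t\iff(x_s,y_s)=(x_t,y_t).$$

Proof. Now $a_t<A_t$, so $(k+a_t)/(k+A_t)$ is strictly increasing in $k$. All factors are positive, so the first two steps of (4) show that equality holds exactly when $m'_t=k'_t=k_t$ for every $t$. The set counted by $k'_t$ is the intersection of the sets counted by $m'_t$ and $k_t$. The three counts are therefore equal exactly when those two sets coincide. ∎

In particular, equality holds when $\Pi'$ consists of $\Pi$ and one more variable that duplicates $X$ in the data. Hence no smaller bound, valid for all strongly regular refinements, can be computed from $c(x,y)$ and $a(x,y)$ alone.

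## 4 Example and Comparison

Let $X$ and $Z$ be binary, let $\Pi=\{\}$ and $\Pi'=\{Z\}$, and let all Dirichlet parameters be $1/2$. Table 1 shows the factors for four examples.

Table 1: The inequalities of Theorem 1 hold in each row separately.

| $t$ | $(X,Z)$ | $(k'_t,m'_t)$ | $(k_t,m_t)$ | score of $\Pi'$ | $Q^n_{***}$ | $Q^n_{**}$ | $Q^n_*$ |
|---|---|---|---|---|---|---|---|
| 1 | (0,0) | (0,0) | (0,0) | 1/2 | 1/2 | 1/2 | 1/2 |
| 2 | (0,1) | (0,0) | (1,1) | 1/2 | 3/4 | 3/4 | 1 |
| 3 | (1,0) | (0,1) | (0,2) | 1/4 | 1/2 | 5/6 | 1 |
| 4 | (0,0) | (1,2) | (2,3) | 1/2 | 5/6 | 7/8 | 1 |
| product | | | | 1/32 | 5/32 | 35/128 | 1/2 |

For comparison, a proof of (1) that works state by state passes through the following inequalities, where $c=\sum_jc_j$, $0<a_j\le A$, and $b=\max_ja_j$:

$$\prod_j(A)_{c_j}\le(A)_c,\qquad \prod_j\frac{(a_j)_{c_j}}{(A)_{c_j}}\le\frac{(b)_c}{(A)_c}. \tag{5}$$

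Each must first be proved for any number of groups. The first is then used to split every state $y'$ by the value of $X$. The second is used twice: to merge the states $y'$ lying over $y$, and to merge the values of $X$.

The second inequality in (5) is what [9] takes from its Lemma 3 to prove its Theorem 4. A strengthened form of the first is proved for two groups and then iterated in [3]. The analysis in [7] also rests on inequalities between Gamma functions of group sizes. The proof in Section 3.1 needs neither the inequalities (5) nor the three regroupings, because the order of the examples already pairs off the factors to be compared.

The report [9] omits its remaining proofs, and we could consult only the abstracts of [10, 11]. Our comparison is therefore based on [3, 7, 9].

## 5 Concluding Remarks

We have shown that Suzuki's bounds hold one example at a time, as a consequence of the monotonicity of a single fraction.

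Strong regularity is used only to give $\Pi$ and $\Pi'$ the same constants $a_t$ and $A_t$, and it cannot simply be dropped. Take binary $X$ and $Z$, two examples both equal to $(0,0)$, and $\Pi=\{\}$, $\Pi'=\{Z\}$. With the BDeu parameters $a(x,y)=1/2$ and $a'(x,y')=1/4$, we obtain $Q^n(X|\Pi')=5/12>3/8=Q^n_{***}(X|\Pi)$. The expansion over examples remains valid for such priors, and it would be interesting to see whether it also shortens the proofs of the BDeu bounds in [3].
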